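\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\PX}{\mathrm{P}_{\bm X}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax posterior concentration of fully-connected Bayesian neural networks with arbitrary symmetric priors on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Kim showed that the posterior of a fully-connected Bayesian neural network concentrates at the minimax rate, up to a factor $\log^\gamma n$ with $\gamma>2$, if the prior has a density that is suitably bounded below on every cube. We remove the logarithmic factor for all these priors, and we show that a density is not needed. For symmetric i.i.d.\ priors we determine exactly when concentration under every design is possible. The only failures are the point mass at zero and, in networks without fan-in scaling, an explicit family of integer-valued laws. Every other law gives the minimax rate up to a factor smaller than $\log n$. It gives the exact minimax rate if it has stretched-exponential tails or an absolutely continuous part. The exact rates hold for the ordinary posterior over hierarchical composition classes, and are attained adaptively by a prior that does not depend on the sample size. The main tool is an optimal approximation theorem for networks whose parameters lie in a prescribed finite set of real numbers.
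\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) consists of a deep neural network (DNN) and a prior on its weights and biases (Neal, 1996). The prior is rarely chosen with the unknown function in mind. One takes a convenient symmetric law, which may be Gaussian, uniform, or supported on a few values when the network is stored in low precision. The parameters are drawn independently from it, and the weights are often divided by the square root of the width. We ask which of these choices are statistically sound.

The usual criterion is that the posterior should concentrate around the true regression function at the minimax rate. Up to logarithmic factors this is known for sparse priors (Polson and Ro\v{c}kov\'a, 2018; Lee et al., 2025) and heavy-tailed priors (Castillo and Egels, 2025). Kong and Kim (2025) proved it for a general class of non-sparse priors. They assume that, for every $B>0$, the prior on the $T$ parameters has a density at least $\delta_B^T$ on $[-B,B]^T$. For $\beta$-H\"older functions of $d$ variables they obtain the rate $n^{-\beta/(2\beta+d)}\log^\gamma n$ for any $\gamma>2$, and for any $\gamma>5/2$ when the smoothness is unknown.

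This leaves two gaps. First, the assumption excludes priors with bounded support, Gaussian priors whose variance is inversely proportional to the width, and all priors without a density. The theorem does not tell us whether these priors really fail. Second, even for the priors that are covered, the rate is not the minimax rate.

This paper addresses both gaps.
(1) We find the necessary and sufficient condition on a symmetric law for the corresponding i.i.d.\ prior to give near-minimax concentration under every design (Corollary~\ref{cor}). With fan-in scaling, the condition is only that the law is not the point mass at zero.
(2) We obtain the exact minimax rate for every prior allowed by Kong and Kim, and for every law satisfying our condition that has light tails or an absolutely continuous part (Theorems~\ref{thm:reg} and~\ref{thm:cla}). A light-tailed law may be discrete, singular or an irregular mixture.
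(3) In all cases in (2), a prior on the architecture that does not depend on $n$ attains the exact rate over all hierarchical composition classes at once, with no upper bound on the smoothness (Theorem~\ref{thm:ad}).

The usual proof chooses a good network first and then requires the prior to charge its neighbourhood. We reverse the order. We select a finite set of values that the prior favours, and then build a network from these values alone. The network uses a fixed fraction of the information that such parameters can hold, and this is why no logarithm is lost.

\section{Preliminaries}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $y_+=\max(y,0)$. The indicator function is $\mathbb I$, covering numbers are denoted by $\mathcal N$, and $T_F(y)=\min(\max(y,-F),F)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants, and the constants $c,C$ may change from line to line. Fix $a,K,F\ge1$. The H\"older ball $\mathcal H_d^\beta(K)$ consists of the functions on $[-a,a]^d$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $K$, and whose derivatives of that top order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$.

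\begin{definition}[hierarchical composition class]
Let $\mathcal P\subset(0,\infty)\times\mathbb N$ be finite and nonempty, and let $N_0\in\mathbb N$. A function $f$ on $[-a,a]^d$ belongs to $\cG=\cG(\mathcal P,N_0,K)$ if, for some $N'\le N_0$,
\[
(y_1,\dots,y_d)=\bx,\qquad y_{d+i}=g_i\big((y_j)_{j\in S_i}\big)\quad(i\in[N']),\qquad f(\bx)=y_{d+N'}.
\]
Here $S_i$ is a list of $d_i$ indices from $[d+i-1]$, and $g_i\in\mathcal H_{d_i}^{\beta_i}(K)$ with $(\beta_i,d_i)\in\mathcal P$. We require that $|g_i|\le a$ for $i<N'$, and that $g_i$ is $K$-Lipschitz unless $S_i\subset[d]$. We put
\[
\alpha=\min_{(\beta',d')\in\mathcal P}\beta'/d',\qquad \varepsilon_n=n^{-\alpha/(2\alpha+1)},\qquad N_n=n\varepsilon_n^2=n^{1/(2\alpha+1)}.
\]
\end{definition}

Taking $N_0=1$ covers $\mathcal H_d^\beta(K)$ for every $\beta>0$, with $\varepsilon_n=n^{-\beta/(2\beta+d)}$. For large enough $a$ and $K$ the definition covers the composition structures of Kohler and Langer (2021) and Kong and Kim (2025). If a pair attaining $\alpha$ has $d'\le d$, then $\cG$ contains a H\"older ball of that type. In that case $\varepsilon_n$ is a minimax lower bound for regression under the uniform design (Stone, 1982).

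\subsection{Deep Neural Networks}

Fix $\nu\in[0,1)$ and let $\rho(y)=\max(y,\nu y)$ be the Leaky-ReLU function, which is the ReLU for $\nu=0$. Fix also $\kappa\in[0,1)$. The DNN with architecture $(L,r)$ has $L$ hidden layers of $r$ neurons and computes
\begin{equation}\label{eq:net}
\bz_1=W_1\bx+\bm b_1,\qquad \bz_l=r^{-\kappa}W_l\,\rho(\bz_{l-1})+\bm b_l\quad(2\le l\le L+1),\qquad f_{\bt}(\bx)=z_{L+1}\in\R.
\end{equation}
The vector $\bt\in\R^T$ lists the entries of all $W_l$ and $\bm b_l$, and $T\asymp Lr^2$ for $L\ge2$. The choice $\kappa=0$ is the model of Kong and Kim, and $\kappa=1/2$ is the standard fan-in scaling.

\subsection{Approximation results for DNNs}

Schmidt-Hieber (2020) approximates H\"older functions by sparse networks, and Kohler and Langer (2021) do so by fully-connected ones. Kong and Kim (2025) obtain the error $r^{-2\beta/d}$ with depth of order $\log r$ and bounded parameters. Nagler (2026) proves the optimal error $(L^2r^2\log r)^{-\beta/d}$ for ReLU networks with bounded parameters and deduces the exact minimax rate for least squares. This extends the univariate Lipschitz case of Ou and B\"olcskei (2024).

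Quantized networks have been studied for particular sets of values. Examples are $\{0,\pm\frac12\}$ (G\"unt\"urk and Li, 2021), binary and ternary sets (Beknazaryan, 2022), and dyadic grids (Ou, Schenkel and B\"olcskei, 2024). In these works the author of the construction chooses the values. In our problem the prior chooses them, and they need not include zero or have any arithmetic structure.

\subsection{Posterior concentration results for BNNs}

The closest result to ours is that of Kong and Kim (2025) described above. Castillo and Egels (2025) and Agapiou, Castillo and Egels (2026) use heavy tails to obtain adaptation, up to logarithmic factors, with a deterministic architecture. Nguyen, Westerhout and Arbel (2026) use priors that do not depend on $n$. For tempered posteriors of shallow networks and $\beta\le1$ they obtain the rate $(\log n/n)^{\beta/(2\beta+d)}$, and they leave open whether the logarithm is necessary. All these results require the random weights to have a density.

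\section{Approximation using fully-connected DNNs with prescribed parameter values}\label{sec:approx}

The following theorem allows almost any finite symmetric set $\cA$ as the set of parameter values. We call $\cA$ the alphabet.

\begin{theorem}\label{thm:approx}
Fix $\cG$, $\kappa$, $\nu$ and $\bar q\ge1$. There are constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $r$ be sufficiently large, and suppose that
\begin{equation}\label{eq:shape}
r\text{ is even},\qquad C_0\log r\le L\le(\log r)^{10}.
\end{equation}
Let $\cA=-\cA\subset[-r,r]$ be a set whose points are at least $r^{-c_0L}$ apart. Suppose that $\cA$ contains a point $q\in[1/\bar q,\bar q]$ such that $u=qr^{-\kappa}$ satisfies
\begin{equation}\label{eq:nonint}
\max\{\dist(u,\Z),\dist(\nu u,\Z)\}\ge 1/r .
\end{equation}
Then for every $f\in\cG$ there is $\bt\in\cA^T$ with
\[
\sup_{\bx\in[-a,a]^d}|f_{\bt}(\bx)-f(\bx)|\le C_0\,(T\log|\cA|)^{-\alpha}.
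\]
\end{theorem}

The proof is in Appendix~\ref{app:A}. On H\"older balls the bound is optimal for every such alphabet. Indeed, there are at most $|\cA|^T$ networks, while the $\epsilon$-entropy of the ball has order $\epsilon^{-1/\alpha}$ (Kolmogorov and Tikhomirov, 1959).

The construction uses several known devices. These are the multilevel coding of smooth functions (Kolmogorov and Tikhomirov, 1959; Siegel, 2023), coarse and fine partitions (Yarotsky, 2018; Kohler and Langer, 2021), bit extraction (Bartlett et al., 2019) and folding maps (Telgarsky, 2016). We also take a median over shifted grids (Lu et al., 2021; Siegel, 2023; Nagler, 2026) and duplicate neurons to create large weights (Ou, Schenkel and B\"olcskei, 2024).

Two further ingredients deal with a general alphabet. A linear hash of the binary digits of a weight recovers a fixed fraction of $\log_2|\cA|$ freely chosen bits, whatever the set $\cA$ is. A Diophantine argument produces accurate biases from the two values $\pm q$ alone. Only the second ingredient uses~\eqref{eq:nonint}.

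\section{Posterior Concentration}\label{sec:post}

\subsection{Conditions for priors}

\begin{definition}
A symmetric probability measure $\mu$ on $\R$ is \emph{degenerate} if it is the point mass at zero, or if $\kappa=0$ and $\mu\{w:w\in\Z,\ \nu w\in\Z\}=1$. It is \emph{light-tailed} if $\int e^{|w|^\tau}d\mu(w)<\infty$ for some $\tau\in(0,1]$.
\end{definition}

For each architecture let $\Pi_{\bt}$ be a prior on $\R^T$. Inequalities between measures are meant setwise.

\begin{assumption}\label{as:1}
There are a nondegenerate symmetric law $\mu$ and $\delta>0$, not depending on the architecture, such that $\Pi_{\bt}\ge\delta^T\mu^{\otimes T}$.
\end{assumption}

This assumption suffices for near-minimax rates. For exact rates we add the following one.

\begin{assumption}\label{as:2}
In Assumption~\ref{as:1}, either
(a) $\mu$ has a nonzero absolutely continuous part, or
(b) $\mu$ is light-tailed and $\Pi_{\bt}\le\delta^{-T}\mu^{\otimes T}$.
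\end{assumption}

\begin{example}[Priors with a density]
Every prior allowed by Kong and Kim satisfies Assumptions~\ref{as:1} and~\ref{as:2}(a) with $\mu$ uniform on $[-1,1]$. This includes their independent, hierarchical and multivariate Gaussian examples. The uniform prior on $[-1,1]^T$, which they single out as not covered, satisfies both assumptions too. So do i.i.d.\ Cauchy and horseshoe priors.
\end{example}

\begin{example}[Fan-in scaled priors]
With $\kappa=1/2$ and Gaussian $\mu$, the effective weights after the first layer have law $N(0,c/r)$. Assumption~\ref{as:2}(a) holds. The density of the effective parameters at $(1,\dots,1)$ is at most $e^{-c'rT}$, so the assumption of Kong and Kim fails.
\end{example}

\begin{example}[Priors without a density]
Every nondegenerate symmetric i.i.d.\ prior with bounded support satisfies Assumption~\ref{as:2}(b). Examples are the uniform laws on $\{\pm1\}$ and $\{0,\pm1\}$ when $\kappa>0$, and the uniform law on $\{\pm\frac12\}$ and the centred Cantor law for every $\kappa$.
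\end{example}

The appropriate size of the network depends on how much information one weight carries. For a light-tailed $\mu$ and $t\in\mathbb N$, let $p_{t,1}\ge p_{t,2}\ge\cdots$ be the masses of the intervals $[j2^{-t},(j+1)2^{-t})$, $j\in\Z$, in decreasing order. Define
\begin{equation}\label{eq:H}
k_\mu(t)=\max\big(\{1\}\cup\{k:p_{t,k}\ge k^{-4}\}\big),\qquad H(t)=\log\Big(3+\max_{s\le t}k_\mu(s)\Big).
\end{equation}
We show in Appendix~\ref{app:B} that $1\le H(t)\lesssim t$. The function $H$ is bounded for a finitely supported law and has order $t$ for a uniform law. In general it can grow very irregularly.

For $k\in\mathbb N$ we now define an architecture $(L_k,r_k)$ that holds about $2^k$ bits. Under Assumption~\ref{as:2}(a), put
\begin{equation}\label{eq:la}
L_k=k^2,\qquad r_k=2\big\lceil(2^k/k^5)^{1/2}\big\rceil .
\end{equation}
Under Assumption~\ref{as:2}(b), let $t_k$ be the smallest minimizer of $H(t)/t^2$ over $t\in[k^8]$, and put
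\begin{equation}\label{eq:lb}
L_k=\Big\lceil\frac{\tau t_k}{8k}\Big\rceil,\qquad r_k=2\Big\lceil\Big(\frac{2^k}{L_kH(t_k)}\Big)^{1/2}\Big\rceil .
\end{equation}
The purpose of $t_k$ is to find a precision at which $H$ does not jump. At that precision, the information that the network can read from a weight is comparable to the information that can affect its output.

\subsection{Result on nonparametric Gaussian regression}

The data $\mathcal D^{(n)}$ consist of $n$ independent copies of $(\bm X,Y)$, where $\bm X\sim\PX$ on $[-a,a]^d$ and $Y\mid\bm X\sim N(f_0(\bm X),\sigma_0^2)$ with $\sigma_0>0$. We fit the model $Y\mid \bm X\sim N(T_F\circ f_{\bt}(\bm X),\sigma^2)$ with independent priors on $\bt$ and $\sigma^2$. The ordinary posterior is denoted by $\Pi_n(\cdot\mid\mathcal D^{(n)})$.

\begin{assumption}\label{as:3}
The prior on $\sigma^2$ is fixed and has a density bounded away from zero near $\sigma_0^2$.
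\end{assumption}

We say that the posterior \emph{concentrates at the rate $\epsilon_n$ on $\cG$} if, for some constant $M$,
\begin{equation}\label{eq:conc}
\sup_{\PX}\ \sup_{f_0\in\cG,\ \|f_0\|_\infty\le F}\mathbb E_0\,\Pi_n\Big(\|T_F\circ f_{\bt}-f_0\|_{2,\PX}+|\sigma^2-\sigma_0^2|>M\epsilon_n\ \Big|\ \mathcal D^{(n)}\Big)\longrightarrow0 .
\end{equation}
In the next theorem, $C_0$ is the constant of Theorem~\ref{thm:approx} for a value of $\bar q$ determined by $\mu$.

\begin{theorem}\label{thm:reg}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:2}(a), take any architectures satisfying \eqref{eq:shape} and $L^2r^2\log r\asymp N_n$. Then the posterior concentrates at the rate $\varepsilon_n=n^{-\alpha/(2\alpha+1)}$ on $\cG$.
\item[(ii)] Under Assumption~\ref{as:2}(b), take the architecture \eqref{eq:lb} with $k=\lceil\log_2N_n\rceil$. Then the posterior concentrates at the same rate $\varepsilon_n$ on $\cG$.
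\item[(iii)] Without Assumption~\ref{as:2}, take $L=\lceil C_0\log n\rceil$ and an even $r$ with $Lr^2\asymp(n/\log^2n)^{1/(2\alpha+1)}$. Then the posterior concentrates at the rate $\varepsilon_n(\log n)^{2\alpha/(2\alpha+1)}$ on $\cG$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:B}. Part (i) allows depth of order $\log n$. It removes the factor $\log^\gamma n$ from the theorem of Kong and Kim for all their priors, with a width smaller than theirs by a logarithmic factor. Even in part (iii) the exponent of the logarithm is below one.

\begin{remark}
Suppose that $\kappa=\nu=0$, that $\cG$ is a H\"older ball, and that the prior satisfies the assumption of Kong and Kim. In this special case, part (i) can also be obtained by combining the approximation theorem of Nagler (2026) with Lemmas~\ref{lem:ent} and~\ref{lem:gen} below. That route needs prior mass near parameter values fixed by the construction, which a general $\mu$ does not provide.
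\end{remark}

\begin{remark}
The architectures in part (i) cannot be used for all priors. If $\Pi_{\bt}=\mu^{\otimes T}$ with $\mu$ finitely supported, the prior charges only $e^{O(T)}$ functions. Reaching accuracy $M\varepsilon_n$ on a H\"older ball under the uniform design then requires $T\gtrsim N_n$, whereas part (i) has $T\asymp N_n/(L\log n)$.
\end{remark}

\subsection{Result on nonparametric logistic regression}

Now let $Y\mid\bm X\sim\operatorname{Bernoulli}(\phi\circ f_0(\bm X))$ with $\phi(y)=1/(1+e^{-y})$, and fit the model $\operatorname{Bernoulli}(\phi\circ T_F\circ f_{\bt}(\bm X))$. Concentration is defined by \eqref{eq:conc} without the variance term. Since $\phi$ is Lipschitz, it implies concentration of the class probabilities at the same rate.

\begin{theorem}\label{thm:cla}
Under Assumption~\ref{as:1}, statements (i), (ii) and (iii) of Theorem~\ref{thm:reg} hold for logistic regression.
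\end{theorem}

\subsection{Necessity of nondegeneracy}

\begin{theorem}\label{thm:nec}
Let $\mu$ be degenerate and $\Pi_{\bt}=\mu^{\otimes T}$. Let $f_0\equiv1/2$ and $\PX(\{\bm 0\})=p>0$. Then, for every $n$ and every fixed or random architecture, $\|T_F\circ f_{\bt}-f_0\|_{2,\PX}\ge\sqrt p/2$ with posterior probability one.
\end{theorem}

The proof is in Appendix~\ref{app:B}. Together with the two preceding theorems, it gives a characterization in both regression models.

\begin{corollary}\label{cor}
Let $\mu$ be any symmetric law and $\Pi_{\bt}=\mu^{\otimes T}$, and in the Gaussian model let Assumption~\ref{as:3} hold. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mu$ is nondegenerate;
\item[(b)] for some sequence of architectures, the posterior is consistent for every design and every $f_0\in\cG$ bounded by $F$;
\item[(c)] for some sequence of architectures, it concentrates at the rate $\varepsilon_n(\log n)^{2\alpha/(2\alpha+1)}$ on $\cG$.
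\end{enumerate}
If $\mu$ is light-tailed or has a nonzero absolutely continuous part, the logarithm in (c) can be deleted.
\end{corollary}

\section{Bayesian Neural Networks adaptive to Smoothness}

The architectures above depend on $\alpha$. As in Kong and Kim (2025), we remove this dependence by making the architecture random. Draw $k\in\mathbb N$ with
\begin{equation}\label{eq:hyper}
\Pi(k)\propto\exp(-2^k).
\end{equation}
Use the architecture \eqref{eq:la} under Assumption~\ref{as:2}(a), or \eqref{eq:lb} under Assumption~\ref{as:2}(b), and then draw $\bt$ from $\Pi_{\bt}$. This prior depends neither on $n$ nor on $\mathcal P$, $N_0$ or $K$.

\begin{theorem}\label{thm:ad}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and in the Gaussian model also Assumption~\ref{as:3}. In both regression models, the posterior under the prior \eqref{eq:hyper} concentrates at the rate $n^{-\alpha/(2\alpha+1)}$ on every hierarchical composition class $\cG$.
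\end{theorem}

The proof is in Appendix~\ref{app:C}. By comparison, the adaptive theorem of Kong and Kim loses a factor $\log^\gamma n$ with $\gamma>5/2$, and its prior depends on $n$ and on bounds for the smoothness.

\section{Discussions}

Under Assumptions~\ref{as:1} and~\ref{as:2}, the law of the weights affects the appropriate size of the network but not the attainable rate.

Some cases remain open. For singular laws that are not light-tailed we prove only the rate in Theorem~\ref{thm:reg}(iii). A few enormous weights can then expose digits of the other weights that our construction does not read. Theorem~\ref{thm:nec} uses a design with an atom, so it does not decide how integer-valued priors behave under continuous designs. Assumption~\ref{as:1} covers asymmetric priors that dominate a symmetric one, but we do not classify all asymmetric laws. Some of them certainly fail, since nonnegative weights give monotone functions. Finally, the results are asymptotic and say nothing about the cost of sampling from the posterior.

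\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:approx}}\label{app:A}

We first approximate $f$ by an idealized ReLU network, which we call a circuit. In Section~\ref{app:real} we realize the circuit with parameters in $\cA$.

\subsection{Additional notations}

Throughout this appendix $r$ is large, and constants depend only on $\cG,\kappa,\nu,\bar q$. Until $c_0$ is fixed in Lemma~\ref{lem:circ}, they do not depend on $c_0\in(0,1]$. A quantity is \emph{polylogarithmic} if it is at most $(\log r)^C$, and \emph{polynomial} if it is at most $r^C$. Note that $\log|\cA|$ is polylogarithmic, so $T\log|\cA|\le r^3$. Put
\[
\eta=\frac{1-\kappa}3,\qquad m=\lfloor r^\eta\rfloor,\qquad B=\lceil r/q\rceil,\qquad p=\lceil3\max(1,\alpha)\log_2r\rceil .
\]
Let $a_0$ be the least power of two exceeding $a+K+2$.

\begin{definition}
A \emph{circuit} is a layered ReLU network without biases, one of whose inputs is the constant $1$. Each hidden layer has at most $m$ \emph{strong} units and at most $r/20$ \emph{weak} units. Weights leaving an input or a strong unit are integers in $[-m,m]$. Weights leaving a weak unit lie in $\{0\}\cup q^{-1}\cA$, a set that contains $0$ and $\pm1$. The outputs are linear combinations of the last hidden layer, subject to the same rules.
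\end{definition}

In every circuit below, the number of strong units per layer is at most $m^{1/2}$ times a polylogarithmic factor, so the bound $m$ is never reached. In particular, polylogarithmically many such circuits without weak units can run in parallel. We use three operations, none of which needs weak units.
\begin{enumerate}
\item[(O1)] A value $y=y_+-(-y)_+$ can be kept for any number of layers. Hence circuits can be composed at the cost of one layer, and padded to any greater depth.
\item[(O2)] A linear combination of polylogarithmically many values, with integer coefficients bounded by $2^t$, can be computed in depth $O(1+t/\log r)$. Apply Horner's rule to the base-$m$ expansions of the coefficients.
\item[(O3)] A product of polylogarithmically many bits $b_1,\dots,b_k$ equals $(\sum_i b_i-k+1)_+$. Any $b_i$ may be replaced by $1-b_i$.
\end{enumerate}

\subsection{Auxiliary networks}

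\begin{lemma}\label{lem:dig}
Let $E\in\mathbb N$ be fixed and let $t\in\mathbb N$ be polylogarithmic. There is a circuit without weak units, of depth $O(1+t/\log r)$, that returns the binary digits of $j$ whenever its input $Y$ lies in $[Ej,Ej+E-1]$ for an integer $0\le j<2^t$.
\end{lemma}

\begin{proof}
Let $\Delta_i(y)=\dist(y,2^iE\Z)$. The interval $[Ej,Ej+E]$ contains $Y$ and $Y+1$. On this interval, $\Delta_{i+1}$ has slope $-1$ if the digit of $2^i$ in $j$ is one, and slope $1$ otherwise. That digit therefore equals $(\Delta_{i+1}(Y)-\Delta_{i+1}(Y+1))_+$.

It remains to compute $\Delta_t,\dots,\Delta_1$ on $[0,2^tE]$, where $\Delta_{t+1}(y)=y$. For $1\le i'<i$ we have $\Delta_{i'}=\Delta_{i'}\circ\Delta_i$ and $0\le\Delta_i\le2^{i-1}E$. Hence
\[
\Delta_{i'}(y)=\Delta_i(y)+2\sum_{h=1}^{2^{i-i'}-1}(-1)^h\big(\Delta_i(y)-h\,2^{i'-1}E\big)_+ .
\]
Compute the constants $2^{i'-1}E$ by (O2) and keep them. The display then gives, from $\Delta_i$, the next $\lfloor\frac12\log_2m\rfloor$ functions in depth $O(1)$ with $O(m^{1/2})$ units. Repeat this $O(1+t/\log r)$ times.
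\end{proof}

\begin{lemma}\label{lem:hash}
There are a polylogarithmic integer $b\ge\frac18\log_2|\cA|$, a set $\cA'\subset\cA$, and a circuit without weak units, of depth $O(1+c_0L)$, that maps $\{w/q+B:w\in\cA'\}$ onto $\{0,1\}^b$.
\end{lemma}

\begin{proof}
Let $t$ be the least positive integer with $2^tr^{-c_0L}\ge2q$. For $i\in\{0,1\}$ put $Y_{w,i}=2^t(w/q+B)+i\ge0$, and let $\cA_i$ be the set of $w\in\cA$ with $Y_{w,i}\in2\Z+[0,1]$. Then $\cA_0\cup\cA_1=\cA$ and $\pm q\in\cA_0$. Let $\cA'=\cA_i$ be the larger of the two sets, so that $|\cA'|\ge\max(2,|\cA|/2)\ge|\cA|^{1/2}$.

The numbers $Y_{w,i}$ are at least $2$ apart, so the integers $\lfloor Y_{w,i}/2\rfloor$ are distinct. They have $t'=O((1+c_0L)\log r)$ digits. For $w\in\cA'$ these digits are computed by (O2) and Lemma~\ref{lem:dig} with $E=2$. This identifies $\cA'$ with a subset of $\mathbb F_2^{t'}$.

Put $b=\max(1,\lfloor\frac12\log_2|\cA'|\rfloor)$. We claim that some affine map $\mathbb F_2^{t'}\to\mathbb F_2^b$ is onto when restricted to $\cA'$. If $|\cA'|<4$, take a coordinate that is not constant on $\cA'$. Otherwise take a uniformly random affine map, whose values are uniform and pairwise independent. The number of preimages of a given point has mean $|\cA'|2^{-b}$ and a strictly smaller variance. By Chebyshev's inequality and a union bound, some point is missed with probability less than $2^{2b}/|\cA'|\le1$. This proves the claim.

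Each coordinate of the affine map is the last binary digit of a sum of at most $t'+1$ bits. It is computed by Lemma~\ref{lem:dig} with $E=1$.
\end{proof}

\begin{lemma}\label{lem:tab}
Let $P\ge1$ and $\ell\ge b$ be polylogarithmic integers, and suppose that $2^t\ell\le10^{-5}Pr^2b$. Then every map $\{0,1\}^t\to\{0,1\}^\ell$ is computed by a circuit of depth $O(P+c_0L)$.
\end{lemma}

\begin{proof}
Put $k=\lceil\ell/b\rceil\le2\ell/b$ and $R=\lfloor r/60\rfloor$, and let $R'$ be the largest power of two not exceeding $R/k$. By (O2), convert the lower input digits into a row index $0\le I<R'$ and the remaining digits into a column index $J$. We have $0\le J<PR$, because $2^t/R'\le4\cdot2^t\ell/(bR)\le PR$. By Lemma~\ref{lem:hash}, the required output at the address $(i,j)$ can be encoded by letters $w_{i,j,1},\dots,w_{i,j,k}\in\cA'$. Unused addresses get arbitrary letters.

Keep $J$, $m^h$ and $m^hI$, for $0\le h\le C$, in strong units. Any unit can then receive a polynomial-size integer combination of $1$ and $I$. Divide the columns into $P$ groups of size $R$. For each group in turn we use three layers of weak units, in which $j$ runs over the group, $0\le i<R'$ and $h\in[k]$:
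\begin{align*}
&\text{first layer:}&& (J-j)_+,\quad(j-J)_+;\\
&\text{second layer:}&& e_j=\big(1-(J-j)_+-(j-J)_+\big)_+,\quad (2B(I-i))_+,\quad(2B(i-I))_+;\\
&\text{third layer:}&& y_{i,h}=\Big(B+\sum_j\frac{w_{i,j,h}}q\,e_j-(2B(I-i))_+-(2B(i-I))_+\Big)_+ .
\end{align*}
Each layer has at most $3R\le r/20$ weak units, and all weights are allowed. We have $e_j=\mathbb I(J=j)$ and $y_{i,h}=0$ for $i\ne I$. Also, $y_{I,h}$ equals $B+w_{I,J,h}/q$ if $J$ is in the group, and $B$ otherwise.

For each $h$, a strong unit accumulates $\sum_iy_{i,h}$ over the groups. Subtracting $(P-1)B$ leaves $w_{I,J,h}/q+B$. Now apply $k$ parallel copies of the circuit in Lemma~\ref{lem:hash}.
\end{proof}

\begin{lemma}\label{lem:hol}
Let $(\beta,d')\in\mathcal P$ and $g\in\mathcal H_{d'}^\beta(K)$, and let $P\ge1$ be a polylogarithmic integer. There is a circuit of depth $O(P+c_0L)$ that maps $2^p\bz$, for each $\bz\in(2^{-p}\Z\cap[-a,a])^{d'}$, to an integer $2^p\hat g(\bz)$ with
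\[
|\hat g(\bz)-g(\bz)|\le C(Pr^2b)^{-\beta/d'}+2^{-p}.
\]
\end{lemma}

\begin{proof}
Consider a half-open dyadic cube $Q$ of level $j\ge0$, that is, of side $2^{-j}$, which meets $[-a,a]^{d'}$. Let $\pi_Q$ be the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$ at a point of the intersection. The \emph{$Q$-coefficients} of a polynomial are its coefficients in the variable $2^j(\bz-\bz_Q)$, where $\bz_Q$ is the lower corner of $Q$. Let $Q^-$ be the parent of $Q$. Taylor's theorem, applied to $g$ and to its derivatives, shows that $|g-\pi_Q|\lesssim2^{-j\beta}$ on the intersection, and that the $Q$-coefficients of $\pi_Q-\pi_{Q^-}$ are $O(2^{-j\beta})$. At level zero we set $\pi_{Q^-}=\tilde\pi_{Q^-}=0$. Define recursively
\[
\tilde\pi_Q(\bz)=\tilde\pi_{Q^-}(\bz)+2^{-\lceil j\beta\rceil}\sum_{|\bm\gamma|_1<\beta}c_{Q,\bm\gamma}\,\big(2^j(\bz-\bz_Q)\big)^{\bm\gamma},
\]
choosing integers $c_{Q,\bm\gamma}$ so that the $Q$-coefficients of $\tilde\pi_Q-\pi_Q$ are at most $2^{-\lceil j\beta\rceil}$ in absolute value. Passing from $Q^-$-coefficients to $Q$-coefficients is a linear map of bounded norm. Hence the $Q$-coefficients of $\pi_Q-\tilde\pi_{Q^-}$ are $O(2^{-j\beta})$, and $c_{Q,\bm\gamma}=O(1)$. Put $c_{Q,\bm\gamma}=0$ for cubes that miss the domain. If $Q_j(\bz)$ is the cube of level $j$ containing $\bz$, then
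\begin{equation}\label{eq:ml}
\tilde g(\bz)=\sum_{j=0}^J2^{-\lceil j\beta\rceil}\sum_{|\bm\gamma|_1<\beta}c_{Q_j(\bz),\bm\gamma}\,\big(2^j(\bz-\bz_{Q_j(\bz)})\big)^{\bm\gamma}
\end{equation}
satisfies $|\tilde g-g|\lesssim2^{-J\beta}$ on the domain.

Let $J$ be the largest integer with $2^{d'J}\le cPr^2b$, for a small constant $c$. Then $r\le2^{d'J}\le r^3$, so $J\le p$. Let $J_0$ be the largest integer with $2^{d'(J-J_0)}\ge\max(b,J+1)$, and note that $0\le J_0\le J$. The \emph{record} of a cube of level $J_0$ lists its own coefficients, those of its ancestors, and those of its descendants down to level $J$. It takes $\ell\asymp2^{d'(J-J_0)}$ bits, and $\ell\ge b$ is polylogarithmic. The cube $[-a_0,a_0)^{d'}$ contains $(2a_0)^{d'}2^{d'J_0}$ cubes of level $J_0$, so all the records take $O(2^{d'J})$ bits. Thus Lemma~\ref{lem:tab} applies if $c$ is small.

The circuit computes the digits of the coordinates of $2^p(\bz+a_0\bm1)$ by Lemma~\ref{lem:dig}. The leading digits identify $Q_{J_0}(\bz)$, and Lemma~\ref{lem:tab} returns its record. In \eqref{eq:ml}, each local coordinate is a linear combination of digits of $\bz$, and each stored coefficient is an affine function of $O(1)$ bits of the record. For $j>J_0$, the coefficient $c_{Q_j(\bz),\bm\gamma}$ is the sum, over the descendants of level $j$, of a stored coefficient times the indicator of the descendant. This indicator is a product of digits and negated digits.

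Put $p'=\lceil J\beta\rceil+p\lceil\beta\rceil$. After expanding, $2^{p'}\tilde g(\bz)$ is a combination of polylogarithmically many products of bits, with polynomial-size integer coefficients. By (O3) and (O2) it is computed in depth $O(1)$. Finally, add $2^{p'}a_0$, discard the last $p'-p$ digits by Lemma~\ref{lem:dig}, and subtract $2^pa_0$.
\end{proof}

\begin{lemma}\label{lem:circ}
Let $D=\lfloor\eta L/40\rfloor$ and let $c_0$ be a sufficiently small constant. For every $f\in\cG$ there is a circuit of depth $D$ with input $(\bx,1)$ and outputs $s_{k,j}(\bx)$, for $0\le k\le2d$ and $0\le j<p+\log_2(2a_0)$, with the following property. For each $\bx\in[-a,a]^d$, at least $d+1$ indices $k$ are \emph{good}, in the sense that $s_{k,j}(\bx)\in\{-1,1\}$ for all $j$ and
\[
\Big|\sum_j2^{j-p}\,\mathbb I(s_{k,j}(\bx)=1)-a_0-f(\bx)\Big|\lesssim(T\log|\cA|)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
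Put $E=2d+1$ and $Y_{k,i}=E2^p(x_i+a_0)+k$. For each $i\in[d]$, at most one $k$ has $Y_{k,i}\notin E\Z+[0,E-1]$. So, for at least $d+1$ values of $k$, Lemma~\ref{lem:dig} applies to all the coordinates and yields a point of $2^{-p}\Z^d$ within $2^{-p}$ of $\bx$ in each coordinate.

Starting from this point, apply Lemma~\ref{lem:hol} with $P=\lceil c_0L\rceil$ to $g_1,\dots,g_{N'}$ in turn. Before each application, clip the integer inputs to $[-\lfloor2^pa\rfloor,\lfloor2^pa\rfloor]$. Clipping takes depth $O(1)$ and increases the error of an argument by at most $2^{-p}$. The choice of $p$ gives $2^{-p\min(\beta_i,1)}\le r^{-3\alpha}$. A function $g_i$ with $S_i\subset[d]$ is H\"older continuous of order $\min(\beta_i,1)$, and the others are Lipschitz. By induction on $i$, the final error is $O((Pr^2b)^{-\alpha})$. Add $2^pa_0$ to the resulting integer, extract its digits, and let $s_{k,j}$ be twice the $j$th digit minus one.

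We run the $2d+1$ computations one after another on separate values, so a bad $k$ does not affect a good one. The total depth is at most $C_*(1+c_0L)$, where $C_*\ge1$ does not depend on $c_0$. With $c_0=\eta/(80C_*)$ this is at most $D$, and we pad by (O1). Finally, $Pr^2b\gtrsim T\log|\cA|$.
\end{proof}

\subsection{A Diophantine lemma}

\begin{lemma}\label{lem:dio}
Let $0<\omega\le\bar\omega$, $\dist(\omega,\Z)\ge1/r$ and $V\ge r$. There is $1\le l\le\lceil\log_2V\rceil$ such that $y_l=1+\omega+\dots+\omega^l$ has the following property. Every real number is within $2/V$ of $ky_l+k'$ for some integers $k,k'$ with $0\le k\le V^C$. Here $C$ depends only on $\bar\omega$.
\end{lemma}

\begin{proof}
Let $U=\lfloor V^C\rfloor$ with $C\ge3$. By Dirichlet's approximation theorem there are coprime integers $i,j$ with $1\le j\le U$ and $|\omega-i/j|\le1/(jU)$. Since $U>r$, we have $j\ge2$. Let $l$ be the least integer with $j^l\ge V$, and put $y'=\sum_{h=0}^l(i/j)^h$. The integer $j^ly'$ is congruent to $i^l$ modulo $j$, so it is coprime to $j$. Hence the numbers $ky'$, $0\le k<j^l$, run through $j^{-l}\Z$ modulo one.

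It remains to check that $k\le V^C$ and $k|y_l-y'|\le1/V$ for these $k$. If $l=1$, then $k<j\le U$ and $k|y_l-y'|\le1/U$. If $l\ge2$, then $j\le j^{l-1}<V$, so $k<V^2$ and
\[
k|y_l-y'|\le V^2l^2(\bar\omega+1)^l/U .
\]
Since $l\le\lceil\log_2V\rceil$, this is at most $1/V$ when $C$ is large.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:approx}}\label{app:real}

Take the circuit of Lemma~\ref{lem:circ}, and define
\[
\Phi(\bm s)=\operatorname*{median}_{0\le k\le2d}\ \sum_j\big\{(s_{k,j})_+-(s_{k,j}-2^{j-p})_+\big\}-a_0 .
\]
The median can be found by sorting with $\max(y,y')=y'+(y-y')_+$. So $\Phi$ is a ReLU network of constant depth $D'$ and width $O(\log r)$, with bounded integer weights and bounded real biases. Put $L_1=L-2D-2D'$, which is at least $0.9L+2$. The first $L_1$ layers of our network amplify the input, the next $2D$ layers run the circuit, and the last $2D'$ layers compute $\Phi$.

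\medskip\noindent\emph{Step 1: units.}
Put $S=\lceil r^{\kappa+\eta}\rceil\ge m$, $v=2u$, $\lambda=2(1+\nu)v$ and $\chi=(1-\nu)v$. For large $r$,
\[
1/r\le\chi\le v\le\lambda\le8\bar q,\qquad \lambda S\ge r^{\eta/2}.
\]
In the network \eqref{eq:net}, a strong unit will be a group of $2S$ neurons with identical incoming parameters, and a weak unit will be a group of two.

From a strong unit with activation $h$, a neuron of the next layer can receive $vkh$ for any integer $|k|\le S$. To do so it uses $S+k$ weights $q$ and $S-k$ weights $-q$. From a weak unit it can receive $v(w/q)h$ for any $w\in\cA$ by using the weights $(w,w)$, or zero by using $(q,-q)$. A contribution that we do not mention is zero, and a bias that we do not mention is $q$.

Each layer will contain at most $4m$ strong units, at most $3r/20$ weak units, and two neurons reserved for Step 4. Since $Sm=O(r^{1-\eta})$, they fit into $r$ neurons. As $r$ is even, the remaining neurons can be arranged in identical pairs that contribute zero. The reserved neurons form such a pair when they are not in use.

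\medskip\noindent\emph{Step 2: amplification.}
We say that a layer \emph{stores} $y$ if it has four strong units with pre-activations $\pm y\pm q$. We have $\rho(z)-\rho(-z)=(1+\nu)z$. Therefore a neuron of the next layer can receive $\lambda ky$, or $\lambda kq$, for any integer $|k|\le S$. If a layer stores $y_1,y_2,\dots$, the next layer can thus store $\lambda\sum_ik_iy_i$ exactly, for any integers $|k_i|\le S$.

Let the first layer store $q\sum_ix_i$ and $q(\sum_ix_i-2x_j)$ for $j\in[d]$. This needs only the parameters $\pm q$. The second layer stores the coordinates of $2\lambda q(\bx,1)$, and each further layer multiplies them by $\lambda S$. Layer $L_1$ then stores $\Lambda(\bx,1)$, where
\[
\lambda\Lambda=2\lambda^2q(\lambda S)^{L_1-2}\ge r^{0.45\eta L-3}\ge r^{18D-3}.
\]

\medskip\noindent\emph{Step 3: the circuit.}
Checking the cases $z\ge0$ and $z\le0$ separately gives
\begin{equation}\label{eq:leaky}
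(1-\nu)^2z_+=\rho\big(\rho(z)+\rho(-z)\big)+\rho\big(-\rho(z)\big)-\rho\big(\rho(-z)\big).
\end{equation}
Following \eqref{eq:leaky}, replace each unit of the circuit by two units in one layer and three in the next, all of the same type as the original. The new weights are $0$, $\pm1$, or the old weights up to sign. Since $\cA$ is symmetric, Step 1 implements them, each multiplied by $v$.

Suppose for the moment that these $2D$ layers had no biases. By positive homogeneity, a neuron of the following layer could then receive $\lambda\Lambda\chi^{2D}s_{k,j}(\bx)$, and $\lambda\Lambda\chi^{2D}\ge r^{16D-3}$.

In fact each pre-activation is perturbed by its bias $q$, and possibly by a term of polynomial size from Step 4. Each layer is $r^2$-Lipschitz in the maximum norm, so the total effect of these perturbations is at most $r^{4D+C}$. Let $\tilde s_{k,j}(\bx)$ be the value actually received. Since $D\to\infty$,
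\begin{equation}\label{eq:sign}
s_{k,j}(\bx)\,\tilde s_{k,j}(\bx)\ge r^D\qquad\text{whenever $k$ is good for $\bx$}.
\end{equation}

\medskip\noindent\emph{Step 4: accurate constants.}
Put $V=r^{3\alpha+1}$. We claim that each of $O(\log r)$ units in the last $2D'$ hidden layers, and also the output neuron, can receive a prescribed constant of absolute value at most $r^{2D'+1}$, with error $O(1/V)$.

By \eqref{eq:nonint}, some $w\in\{u,\nu u\}$ has $\dist(w,\Z)\ge1/r$. If $\dist(2w,\Z)\ge1/r$, put $\omega=2w$. Otherwise $2w$ is within $1/r$ of an odd integer, and we put $\omega=2w^2$, which is within $O(1/r)$ of half an odd integer. In both cases $\dist(\omega,\Z)\ge1/r$ and $\omega\le2\bar q^2$. Let $l$ and $y_l$ be given by Lemma~\ref{lem:dio}. Then $l=O(\log r)$ and $y_l$ is polynomial.

Put $\varsigma=1$ if $w=u$, and $\varsigma=-1$ if $w=\nu u$. We say that the reserved neurons are in state $(y,y')$, with $y,y'\ge0$, if their pre-activations are $\varsigma qy$ and $\varsigma qy'$. Through weights $\pm q$, a neuron of the next layer then receives $\varsigma qw(\pm y\pm y')$, with signs of our choice. Give the reserved neurons the bias $\varsigma q$, and start them in state $(1,1)$. The following transitions are possible:
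\[
(y,y)\to(2wy+1,\,2wy+1),\qquad (y,y)\to(2wy+1,\,1)\to(2w^2y+1,\,2w^2y+1).
\]
Thus $y\mapsto\omega y+1$ takes at most two layers, and the state $(y_l,y_l)$ is reached within $2l$ layers. Meanwhile all other neurons use the signs $(+,-)$. They receive zero if $y=y'$ and a term of polynomial size otherwise, as was allowed for in Step 3.

Put $\zeta=2qw$, so that $r^{-2}\le\zeta\lesssim1$. The next layer, say layer $l_0$, can store $\zeta y_l$. It can also store $\zeta$, from a strong unit with pre-activation $\varsigma q$. From layer $l_0$ on, the reserved neurons are idle, so Step 2 applies exactly. By Horner's rule in base $S$, a unit in layer $l_0+i$ can receive
\[
\lambda^i\zeta\,(ky_l+k')\qquad\text{for any integers }|k|,|k'|<S^i,
\]
using three stored values in each intermediate layer.

Given a target $c$ with $|c|\le r^{2D'+1}$, apply Lemma~\ref{lem:dio} to the number $c/(\lambda^i\zeta)$. The resulting integers satisfy $|k|,|k'|\le r^{2D'+3}\lambda^{-i}+r^C$, where $C$ does not depend on $i$. Since $\lambda S\ge r^{\eta/2}$ and $S\ge r^\eta$, they are smaller than $S^i$ for all $i\ge D''$, where $D''$ is a constant. The error is at most $2\lambda^i\zeta/V$, which is $O(1/V)$ for $i\le D''+2D'$.

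We schedule the construction so that $l_0=L_1+2D+1-D''$. If $C_0$ is large, then $2l+D''+2\le2D$, and the reserved neurons are active only within the layers of Step 3. This proves the claim.

\medskip\noindent\emph{Step 5: the output.}
Implement $\Phi$ in the last $2D'$ layers with strong units and \eqref{eq:leaky}, taking $\tilde{\bm s}$ as the input. Every ReLU layer of $\Phi$ contributes a factor $\chi^2$. If the biases of its $i$th affine map, $1\le i\le D'+1$, are multiplied by $\chi^{2(i-1)-2D'}$, the output is exactly $\Phi(\chi^{2D'}\tilde{\bm s}(\bx))$.

Use Step 4 to give each of these units its required bias minus its actual bias $q$. There are $O(1)$ layers of $O(\log r)$ units, and the weights between these units are bounded. So the errors from Step 4 change the output by at most $(\log r)^C/V\le r^{-3\alpha}$.

By \eqref{eq:sign}, for a good $k$ the number $\chi^{2D'}\tilde s_{k,j}(\bx)$ has the sign of $s_{k,j}(\bx)$ and absolute value at least $r^{D-2D'}\ge2a_0\ge2^{j-p}$. The $k$th sum in $\Phi$ is therefore $\sum_j2^{j-p}\mathbb I(s_{k,j}(\bx)=1)$. A majority of the indices $k$ are good, so the median inherits the bound of Lemma~\ref{lem:circ}. Since $r^{-3\alpha}\le(T\log|\cA|)^{-\alpha}$ and all the parameters lie in $\cA$, the theorem follows. \qed

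\section{Proofs for Section~\ref{sec:post}}\label{app:B}

\subsection{Auxiliary lemmas for posterior concentration results}

We use Lemma B.1 of Kong and Kim (2025, arXiv version). It states that, if $|\bt|_\infty,|\bt'|_\infty\le B$ with $B\ge1$, then
\begin{equation}\label{eq:lip}
\|f_{\bt}-f_{\bt'}\|_\infty\le a(d+1)(L+1)\big((r+1)B\big)^L\,|\bt-\bt'|_\infty .
\end{equation}
Their statement is for $\kappa=0$. Applying it to the rescaled weights gives the case $\kappa>0$.

If $\mu$ is nondegenerate, there is a compact interval $I_\mu\subset(0,\infty)$ with $\mu(I_\mu)>0$ on which \eqref{eq:nonint} holds for all large $r$. For $\kappa>0$, any such interval of positive mass will do, since eventually $1/r\le u\le1/2$. For $\kappa=0$, take a small interval around a support point $q_0>0$ with $q_0\notin\Z$ or $\nu q_0\notin\Z$.

Now let $\mu$ be light-tailed. A set of mass at least $k^{-4}$ must meet $[-x_k,x_k]$, where $x_k=(C+4\log k)^{1/\tau}$. Thus $p_{t,k}\ge k^{-4}$ implies $k\le2^{t+1}x_k+2\lesssim2^t\sqrt k$. It follows that $k_\mu(t)\lesssim4^t$ and $1\le H(t)\lesssim t$. By \eqref{eq:H},
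\begin{equation}\label{eq:sqrt}
\sum_k\sqrt{p_{t,k}}\le k_\mu(t)+\sum_{k>k_\mu(t)}k^{-2}\le e^{H(t)}.
\end{equation}
Let $U$ be a set with $\mu(U)>0$, and let $p_*$ be the largest mass of a dyadic interval of length $2^{-t}$ that meets $U$. Then \eqref{eq:sqrt} gives $\mu(U)\le\sqrt{p_*}\,e^{H(t)}$. Hence
\begin{equation}\label{eq:heavy}
\mu[w-2^{-t},w+2^{-t}]\ge\mu(U)^2e^{-2H(t)}\quad\text{for some }w\in U.
\end{equation}

\begin{lemma}\label{lem:mass}
Let $\mu$ be symmetric, nondegenerate and light-tailed. Let $r$ be large and let \eqref{eq:shape} hold. Put $s=\lfloor c_0L\log_2r\rfloor$, and let $t\ge4L\log_2r$ be an integer. Then for all $f_0\in\cG$,
\[
\mu^{\otimes T}\big\{\|f_{\bt}-f_0\|_\infty\le C(TH(s))^{-\alpha}\big\}\ge e^{-CTH(t)}.
\]
\end{lemma}

\begin{proof}
Choose $q\in I_\mu$ by \eqref{eq:heavy}. Let $k=k_\mu(s')$, with $s'\le s$, attain the maximum in the definition of $H(s)$. If $k=1$, put $\cA=\{\pm q\}$.

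Otherwise there are $k$ dyadic intervals of length $2^{-s'}$ and mass at least $k^{-4}$. Choose a point $w_i$ in each of them by \eqref{eq:heavy}. These points satisfy $|w_i|\le x_k+1\le r$. Take a maximal subset of $\{0,q,|w_1|,\dots,|w_k|\}$ that contains $0$ and $q$ and whose points are at least $2^{-s}$ apart. Let $\cA$ consist of its nonzero points and their negatives. Every $|w_i|$ is at distance less than $2^{-s}$ from a selected point, and each selected point accounts for at most six indices $i$. Thus $|\cA|\ge|\cA|/2+1\ge k/6$.

In both cases $\log|\cA|\gtrsim H(s)$. By the symmetry of $\mu$, every $w\in\cA$ satisfies
\[
\mu[w-2^{-t},w+2^{-t}]\ge\min\{\mu(I_\mu)^2,k^{-8}\}\,e^{-2H(t)}\ge e^{-CH(t)}.
\]
Since $2^{-s}\ge r^{-c_0L}$, Theorem~\ref{thm:approx} gives $\hat{\bt}\in\cA^T$ with $\|f_{\hat{\bt}}-f_0\|_\infty\lesssim(TH(s))^{-\alpha}$. The box $|\bt-\hat{\bt}|_\infty\le2^{-t}$ has mass at least $e^{-CTH(t)}$. On this box, \eqref{eq:lip} with $B=r+1$ gives $\|f_{\bt}-f_{\hat{\bt}}\|_\infty\le r^{3L}2^{-t}\le r^{-L}\le(TH(s))^{-\alpha}$.
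\end{proof}

The next lemma needs no bound on the parameters. It uses the layer-by-layer count of Bartlett et al.\ (2019). Applying that count directly, rather than through the pseudo-dimension, saves a logarithm.

\begin{lemma}\label{lem:ent}
For every architecture, every $\PX$ and every $\epsilon\in(0,1)$,
\[
\log\mathcal N\big(\epsilon,\{T_F\circ f_{\bt}:\bt\in\R^T\},\|\cdot\|_{2,\PX}\big)\lesssim TL\log(T/\epsilon).
\]
\end{lemma}

\begin{proof}
Take $M\ge3$ functions in the class that are pairwise more than $\epsilon$ apart. Any two of them differ by more than $\epsilon/2$ on a set of probability at least $\epsilon^2/(6F^2)$. Draw $j=\lceil12F^2\epsilon^{-2}\log M\rceil$ points $\bx_i$ from $\PX$. By a union bound, with positive probability every pair differs by more than $\epsilon/2$ at one of these points. Fix such points. The $M$ functions then have distinct patterns $\mathbb I(f_{\bt}(\bx_i)>y)$, where $i\in[j]$ and $y\in\frac\epsilon2\Z\cap[-F,F]$.

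A family of $j'\ge T$ polynomials of degree at most $l$ in $T$ variables has at most $2(2elj'/T)^T$ positivity patterns (Anthony and Bartlett, 1999, Theorem 8.3). So for any $j'\ge1$ it has at most $(11lj')^T$ patterns. Once the activation patterns at the points $\bx_i$ are fixed in all layers before $l$, the pre-activations of layer $l$ are polynomials in $\bt$ of degree at most $l$. Multiplying the bounds over the layers gives
\[
M\le\big(11(L+1)\,j\max(r,5F/\epsilon)\big)^{T(L+1)}.
\]
Since $L,r\le T$, we get $\log M\lesssim TL\{\log(T/\epsilon)+\log\log M\}$, and hence $\log M\lesssim TL\log(T/\epsilon)$.
\end{proof}

Lemma~\ref{lem:ent} is too crude for laws that carry little information. For these we use the summability of square roots of prior masses, an idea found in Barron and Cover (1991) and Walker (2004).

\begin{lemma}\label{lem:b}
Let $\mu$ be symmetric, nondegenerate and light-tailed. Consider the architecture \eqref{eq:lb}, with $T_k$ parameters. For all large $k$ we have $T_kH(t_k)\asymp2^k$, and the following hold.
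\begin{enumerate}
\item[(a)] For all $f_0\in\cG$, we have $\mu^{\otimes T_k}\{\|f_{\bt}-f_0\|_\infty\le C2^{-k\alpha}\}\ge\exp(-C2^k)$.
\item[(b)] For every $x>0$ there is $\Theta\subset\R^{T_k}$ with
\[
\mu^{\otimes T_k}(\Theta^c)\le e^{-x}+CT_k\exp(-2^{3k}),\qquad
\log\mathcal N\big(2^{-k^2},\{f_{\bt}:\bt\in\Theta\},\|\cdot\|_\infty\big)\le2x+C2^k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By minimality, $t_k^{-2}\le H(t_k)/t_k^2\le H(k^8)/k^{16}\lesssim k^{-8}$. Thus $k^4\lesssim t_k\le k^8$, which gives $k^3\lesssim L_k\le k^7$ and $\log_2r_k=k/2-O(\log k)$. So for large $k$, condition \eqref{eq:shape} holds, $T_kH(t_k)\asymp2^k$, and $t_k\ge4L_k\log_2r_k$.

The integer $s$ in Lemma~\ref{lem:mass} satisfies $t_k\lesssim s\le t_k$. By minimality again, $H(s)\ge(s/t_k)^2H(t_k)\gtrsim H(t_k)$. Part (a) now follows from Lemma~\ref{lem:mass} with $t=t_k$.

For (b), divide $\R^{T_k}$ into dyadic boxes of side $2^{-t_k}$, and put $p_*=\exp(-2x-2T_kH(t_k))$. By \eqref{eq:sqrt}, the boxes of mass less than $p_*$ have total mass at most $\sqrt{p_*}\,e^{T_kH(t_k)}=e^{-x}$. There are at most $1/p_*$ other boxes. Let $\Theta$ be the intersection of their union with $\{|\bt|_\infty\le2^{3k/\tau}\}$. Markov's inequality gives the bound on $\mu^{\otimes T_k}(\Theta^c)$. By \eqref{eq:lip}, two points of $\Theta$ in the same box give functions at distance at most $2^{5kL_k/\tau-t_k}\le2^{-t_k/4}\le2^{-k^2}$.
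\end{proof}

The last lemma is the standard argument of Ghosal, Ghosh and van der Vaart (2000). We add two tests so that no tail condition on the prior for $\sigma^2$ is needed.

\begin{lemma}\label{lem:gen}
Let $\Pi$ be a prior, possibly depending on $n$, on functions bounded by $F$. Let $\epsilon_n\to0$ with $N=n\epsilon_n^2\ge\log n$. Suppose that the following hold for large $n$, uniformly in $f_0$ and $\PX$.
\begin{enumerate}
\item[(P)] $\Pi(\|f-f_0\|_\infty\le C\epsilon_n)\ge e^{-CN}$.
\item[(S)] For every $A>0$ there are a constant $C_A$ and sets $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\le e^{-AN}$ and $\log\mathcal N(1/n,\mathcal F_n,\|\cdot\|_{2,\PX})\le C_AN$.
\end{enumerate}
Then the posterior concentrates at the rate $\epsilon_n$ in the logistic model and, under Assumption~\ref{as:3}, in the Gaussian model.
\end{lemma}

\begin{proof}
We use two known facts.
First, let $U$ be a set of densities $p$ on which the first two moments of $\log(p_0/p)$ under $p_0$ are at most $\epsilon^2$. Then the integrated likelihood ratio is at least $\Pi(U)e^{-2n\epsilon^2}$ with probability at least $1-1/(n\epsilon^2)$ (Ghosal, Ghosh and van der Vaart, 2000, Lemma 8.1).
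Second, if $p_1$ is at Hellinger distance $h$ from $p_0$, there is a test of $p_0$ against the ball of radius $h/2$ around $p_1$ with both errors at most $e^{-nh^2/8}$ (Ghosal and van der Vaart, 2017, Appendix D).

Consider the Gaussian model. If $\|f-f_0\|_\infty\le C\epsilon_n$ and $|\sigma^2-\sigma_0^2|\le\epsilon_n$, both moments are $O(\epsilon_n^2)$. By (P) and Assumption~\ref{as:3}, the integrated likelihood ratio is at least $e^{-C_1N}$ with probability $1-O(1/N)$, for some constant $C_1$. Apply (S) with $A=C_1+1$. Call $(f,\sigma)$ an alternative if $f\in\mathcal F_n$ and $\|f-f_0\|_{2,\PX}+|\sigma^2-\sigma_0^2|>M\epsilon_n$.

It suffices to find a test whose type I error tends to zero and whose type II error is at most $e^{-AN}$ at every alternative. By Fubini's theorem, the expected posterior mass in \eqref{eq:conc} is then at most $o(1)+2e^{(C_1-A)N}$. We take the maximum of the following tests.

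\emph{Alternatives with $\sigma_0/8\le\sigma\le4(F+\sigma_0)$.} The means are bounded and the variances lie in a compact subset of $(0,\infty)$. By the formula for the Hellinger distance between normal laws, the Hellinger distance is then equivalent to $\|f-g\|_{2,\PX}+|\sigma^2-\sigma'^2|$. So these alternatives are covered by $e^{(C_A+2)N}$ Hellinger balls of radius $O(1/n)$, with centres at distance at least $cM\epsilon_n$ from the truth. The maximum of the corresponding tests has type I error at most $e^{(C_A+2-c'M^2)N}$ and type II error at most $e^{-c'M^2N}$. We take $M$ large.

\emph{Alternatives with $\sigma>4(F+\sigma_0)$.} The event $|Y|\le F+\sigma_0$ has probability at least $0.68$ under the truth and at most $0.2$ under the alternative. By Hoeffding's inequality, its empirical frequency gives a test with both errors at most $e^{-cn}$.

\emph{Alternatives with $\sigma<\sigma_0/8$.} Let $g$ be a centre of the cover in (S) with $\|f-g\|_{2,\PX}\le1/n$. The event $|Y-g(\bm X)|\le\sigma_0/4$ has probability at most $0.2$ under the truth. By Chebyshev's inequality it has probability at least $0.7$ under the alternative. This gives one test for each $g$, with both errors at most $e^{-cn}$. There are at most $e^{C_AN}$ centres and $N=o(n)$, so these tests suffice.

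In the logistic model the logits are bounded by $F$. Hence both moments are $O(\|f-f_0\|_\infty^2)$, and the Hellinger distance is equivalent to $\|f-g\|_{2,\PX}$. The same proof applies with the first family of tests only.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:reg} and~\ref{thm:cla}}

We verify (P) and (S) for the law of $T_F\circ f_{\bt}$. Truncation increases neither covering numbers nor the distance to $f_0$.

(i) There is a bounded symmetric set $U$ of positive Lebesgue measure on which the density of the absolutely continuous part of $\mu$ is bounded below. After decreasing $\delta$, Assumption~\ref{as:1} holds with $\mu$ replaced by the uniform law on $U$. This law is nondegenerate and light-tailed.

For this law, $O(2^t)$ dyadic intervals of length $2^{-t}$ have positive mass, and each has mass $O(2^{-t})$. Hence at least $c2^t$ of them have mass at least $c2^{-t}$, and so $H(t)\asymp t$. Apply Lemma~\ref{lem:mass} with $t=\lceil4L\log_2r\rceil$. Both $TH(s)$ and $TH(t)$ have order $L^2r^2\log r\asymp N_n$. Also $N_n^{-\alpha}=\varepsilon_n$ and $\delta^T\ge e^{-CN_n}$. This gives (P). Since $\log r\asymp\log n$, Lemma~\ref{lem:ent} gives (S) with $\mathcal F_n$ equal to the whole class.

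(ii) Here $2^k\asymp N_n$ and $T\lesssim N_n$. Lemma~\ref{lem:b}(a) and Assumption~\ref{as:1} give (P). Apply Lemma~\ref{lem:b}(b) with $x=(A+1)N_n+T\log(1/\delta)$. Since $\Pi_{\bt}\le\delta^{-T}\mu^{\otimes T}$ and $2^{-k^2}\le1/n$ for large $n$, this gives (S).

(iii) After decreasing $\delta$, we may replace $\mu$ by its normalized restriction to $I_\mu\cup(-I_\mu)$, which is nondegenerate and light-tailed. Let $\epsilon_n$ be the stated rate. Then $\epsilon_n\asymp T^{-\alpha}$ and $n\epsilon_n^2\asymp T\log^2n$. Apply Lemma~\ref{lem:mass} with $t=\lceil4L\log_2r\rceil$. Since $H(s)\ge1$ and $H(t)\lesssim\log^2n$, we obtain (P). Lemma~\ref{lem:ent} bounds the entropy of the whole class by $O(T\log^2n)$, which gives (S). \qed

\subsection{Proof of Theorem~\ref{thm:nec}}

If $\mu$ is the point mass at zero, then $f_{\bt}=0$. Otherwise $\kappa=0$, and almost surely all parameters lie in the additive group $G=\{w\in\Z:\nu w\in\Z\}$. If $z\in G$, then $\rho(z)\in\Z$, so $w\rho(z)\in G$ for every $w\in G$. By induction over the layers, all pre-activations at $\bx=\bm0$ lie in $G$. In either case $T_F\circ f_{\bt}(\bm0)\in\Z\cup\{\pm F\}$, and this set is at distance $1/2$ from $f_0(\bm 0)=1/2$. The posterior is absolutely continuous with respect to the prior, so the assertion follows. \qed

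\section{Proof for Theorem~\ref{thm:ad}}\label{app:C}

Fix $\cG$, and put $N=N_n$ and $k_n=\lceil\log_2N\rceil$, so that $k_n\asymp\log n$. We apply Lemma~\ref{lem:gen} with $\epsilon_n=\varepsilon_n$.

For large $n$, the architecture with index $k_n$ satisfies the hypotheses of Theorem~\ref{thm:reg}(i) in case (a) of Assumption~\ref{as:2}, and those of Theorem~\ref{thm:reg}(ii) in case (b). So (P) holds conditionally on $k=k_n$. Since $\Pi(k=k_n)\ge e^{-2N}$, it also holds unconditionally.

For (S), fix $A$ and choose a constant $j$ such that $\Pi(k>k_n+j)\le\frac12e^{-AN}$. We include the following networks in $\mathcal F_n$.
\begin{itemize}
\item For $k<k_n/2$, take all networks. Here $T_kL_k\le2^{k_n/2}(\log n)^C$, so Lemma~\ref{lem:ent} bounds the entropy by $N^{1/2}(\log n)^C=o(N)$.
\item For $k_n/2\le k\le k_n+j$ in case (a), take all networks. Lemma~\ref{lem:ent} bounds the entropy by $CT_kL_k\log n\lesssim2^k(\log n)/k\lesssim N$.
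\item For $k_n/2\le k\le k_n+j$ in case (b), take the set $\Theta$ of Lemma~\ref{lem:b}(b) with $x=(A+1)N+T_k\log(1/\delta)$. We have $T_k\lesssim N$, $2^{3k}\ge N^{3/2}$ and $2^{-k^2}\le1/n$. So the entropy is $O(N)$, and the conditional prior mass of $\Theta^c$ is at most $\frac12e^{-AN}$.
\end{itemize}
Then $\Pi(\mathcal F_n^c)\le e^{-AN}$. The set $\mathcal F_n$ is a union of $O(\log n)$ classes, each of entropy $O(N)$ at radius $1/n$. This proves (S), and the theorem follows. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S. Agapiou, I. Castillo and P. Egels (2026). Leveraging tails for adaptation. arXiv:2606.20480.

M. Anthony and P. L. Bartlett (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

A. R. Barron and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

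P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20(63), 1--17.

A. Beknazaryan (2022). Function approximation and nonparametric regression with binary and ternary ReLU networks. arXiv:2206.13280.

I. Castillo and P. Egels (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{J. Mach. Learn. Res.} 26(122), 1--58.

S. Ghosal, J. K. Ghosh and A. W. van der Vaart (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

S. Ghosal and A. W. van der Vaart (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

C. S. G\"unt\"urk and W. Li (2021). Approximation of functions with one-bit neural networks. arXiv:2112.09181.

M. Kohler and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2231--2249.

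A. N. Kolmogorov and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.

I. Kong and Y. Kim (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \emph{J. Mach. Learn. Res.} 26(94), 1--60. Statements are quoted from arXiv:2403.14225.

K. Lee, L. Lin, J. Park and S. Jeong (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. \emph{Advances in Neural Information Processing Systems} 38.

J. Lu, Z. Shen, H. Yang and S. Zhang (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 5465--5506.

T. Nagler (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

R. M. Neal (1996). \emph{Bayesian Learning for Neural Networks}. Springer.

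H. D. Nguyen, J. Westerhout and J. Arbel (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

W. Ou and H. B\"olcskei (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

W. Ou, P. Schenkel and H. B\"olcskei (2024). Three quantization regimes for ReLU networks. arXiv:2405.01952.

N. G. Polson and V. Ro\v{c}kov\'a (2018). Posterior concentration for sparse deep learning. \emph{Advances in Neural Information Processing Systems} 31.

J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

J. W. Siegel (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24(357), 1--52.

C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

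M. Telgarsky (2016). Benefits of depth in neural networks. \emph{Conference on Learning Theory}, 1517--1539.

S. Walker (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

D. Yarotsky (2018). Optimal approximation of continuous functions by very deep ReLU networks. \emph{Conference on Learning Theory}, 639--649.

\endgroup
\end{document}
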